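# The Minimax Regret of Selecting Between Two Estimands for a Causal Effect Query

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal diagram does not determine which of two estimands has the smaller variance, one can estimate both variances and report the apparent winner. We ask how well this can be done when one sample of size $m$ serves for both steps. We consider finite-valued variables, near a positive distribution where the variances tie and an explicit coefficient $\kappa$ is nonzero. Such ties occur for front-door estimands on four binary variables. Regret is the excess of $m$ times the mean squared error over the smaller asymptotic variance.

The local minimax regret is asymptotically $c_*(|\kappa|/m)^{1/3}$, where $c_*\approx0.203$ comes from the Airy function. The lower bound holds for all selection rules when the distribution is unrestricted and each estimate is compared with its own population value. Under a rank condition, it also holds inside the causal model for all rules that are monotone in the two variance estimates. An explicit randomized rule attains it. Under the same condition, bootstrap selection with $r\ge3$ resamples has worst-case regret of order $r^{-1/2}+\min(r/m,1)$, so the best $r$ is of order $m^{2/3}$. When the diagram is correct, a rule that also uses the difference of the two point estimates has regret $O(m^{-1/2}\log^2m)$.

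## 1 INTRODUCTION

A causal diagram often lets us answer a query $P(y\mid do(x))$ from observational data through an *estimand*, an expression in the observed probabilities [Pearl, 2009]. One query can have several estimands, and their variances differ. Some pairs can be ranked from the diagram alone [Smucler et al., 2022, Raichev et al., 2026]. For others, the ranking depends on the distribution [Gorbach et al., 2023].

For the second case, Raichev et al. [2026] propose estimating both variances, by a plug-in formula or by the bootstrap, and using the estimand with the smaller estimate. They evaluate each method by how often it picks the better estimand, and they recommend the plug-in method. The analyst, however, reports an estimate. How close can its error come to that of the better estimand?

Choosing an estimator by its estimated variance is an old idea [Jaeckel, 1971, Lai et al., 1983], and selection is known to distort sampling distributions [Leeb and Pötscher, 2005]. Stensrud [2026] shows that choosing the smallest standard error lowers coverage, in an example where the effect fades as the sample grows. Hoshino and Nakano [2026] exhibit size distortions from ranking valid controls. Randomized selection has been used to help later inference [Tian and Taylor, 2018], and estimands can also be pooled [García Meixide and Ríos Insua, 2026]. We know of no earlier result giving the optimal regret for this selection problem. **We determine its rate and its exact constant, locally at a tie.**

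**Results.** The table gives the worst-case regret among distributions consistent with the diagram, near a *regular tie* (Definition 2). Such ties exist for a broad class of pairs of front-door sets (Proposition 1).

| Selection rule | Local worst-case regret | Result |
|---|---|---|
| Plug-in | bounded away from zero | Theorem 2 |
| Bootstrap, $r\ge3$ resamples | $\Theta(r^{-1/2}+\min(r/m,1))$ | Theorem 2 |
| Best rule monotone in the variance estimates | $\sim c_*(\lvert\kappa\rvert/m)^{1/3}$ | Theorem 1 |
| Calibrated plug-in | $O(m^{-1/2}\log^2m)$ | Theorem 3 |

The last rule relies on the two estimands being equal in the population. If that equality is not assumed, and each estimate is compared with its own population value, then no rule of any kind improves on the third row.

## 2 BACKGROUND

**Estimands.** The observed variables $\boldsymbol V$ have finite domains. Let $\mathcal M(\mathcal G)$ be the set of strictly positive observational distributions of structural causal models with diagram $\mathcal G$. We are given two estimands $\psi_A,\psi_B$ that both equal the query on $\mathcal M(\mathcal G)$.

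We assume that they are bounded functions of the distribution and are infinitely differentiable at positive distributions. Back-door and front-door expressions qualify, with any value in $[0,1]$ assigned to undefined conditional probabilities. An i.i.d. sample $\mathcal D$ of size $m$ has empirical distribution $\hat P$ and gives the estimates $\psi_A(\hat P)$ and $\psi_B(\hat P)$.

**Influence functions.** Write $\langle f,f'\rangle=\mathbb E_P[ff']$. The influence function of a smooth function $g$ at $P$ is the mean-zero function $\dot g$ satisfying

$$\frac{d}{dt}\,g\big((1+ts)P\big)\Big|_{t=0}=\langle\dot g,s\rangle\qquad\text{for all mean-zero }s.$$

For $k\in\{A,B\}$, let $\varphi_k=\dot\psi_k$. The asymptotic variance of estimand $k$ is $\sigma_k^2=\langle\varphi_k,\varphi_k\rangle$, and the *variance gap* is $\theta=\sigma_B^2-\sigma_A^2$. Define also

$$\tau_g^2=\langle\dot g,\dot g\rangle,\qquad\kappa_g=\langle\dot g,\varphi_A\rangle^2-\langle\dot g,\varphi_B\rangle^2,\qquad\tau=\tau_\theta,\qquad\kappa=\kappa_\theta.$$

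These are all functions of $P$. The coefficient $\kappa$ compares how strongly the estimated gap covaries with each point estimate.

**Selection rules.** A rule is a function $q(\mathcal D)\in[0,1]$, the probability of reporting $\psi_A(\hat P)$. Otherwise $\psi_B(\hat P)$ is reported.

A rule is *monotone* if, for positive $\hat P$, it is a measurable function of $(\sigma_A^2(\hat P),\sigma_B^2(\hat P))$ that is nonincreasing in the first argument and nondecreasing in the second. This includes any threshold on the difference or ratio of the variance estimates, with or without independent noise. Rules may depend on $m$ and may act arbitrarily where their formulas are undefined.

**Definition 1.** The *regret* of $q$ at $P$ is

$$\mathrm{Reg}_m(q,P)=m\,\mathbb E_P\Big[q\,\big(\psi_A(\hat P)-\psi_A(P)\big)^2+(1-q)\big(\psi_B(\hat P)-\psi_B(P)\big)^2\Big]-\min(\sigma_A^2,\sigma_B^2).$$

On $\mathcal M(\mathcal G)$, the expectation is the mean squared error for the causal query. Elsewhere it measures only the sampling error of the chosen estimate, following the convention of Berk et al. [2013].

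**Definition 2.** A positive distribution $P_0$ is an *asymmetric tie* if $\theta(P_0)=0$ and $\kappa_0:=\kappa(P_0)\ne0$. It is a *regular tie* if, in addition, $\mathcal M(\mathcal G)$ contains a smooth two-parameter family through $P_0$ along which $(\sigma_A^2,\sigma_B^2)$ has a nonsingular Jacobian at $P_0$.

Exchanging $A$ and $B$ reverses the sign of $\kappa$. In the theorems and their proofs, we label the estimands so that $\kappa_0>0$.

## 3 THE MINIMAX REGRET

Let $\bar q(P)=\mathbb E_P\,q(\mathcal D)$. This is the selection probability that Raichev et al. [2026] plot in their Figures 4 and 5. Write $\theta_+=\max(\theta,0)$.

If the choice were independent of the estimates, the leading term of the regret would be $\theta_+-\theta\bar q$: the size of the gap times the probability of choosing wrongly. Reusing the sample adds the *curvature* of $\bar q$. The next lemma is a multinomial counterpart of the Gaussian identities of Stein [1981].

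**Lemma 1.** *Let $\partial_k^2\bar q(P)=\frac{d^2}{dt^2}\bar q((1+t\varphi_k)P)|_{t=0}$, with $\varphi_k$ evaluated at $P$. Uniformly over all rules and over compact sets of positive $P$,*

$$\mathrm{Reg}_m(q,P)=\theta_+-\theta\,\bar q+\frac1m\big(\partial_A^2\bar q-\partial_B^2\bar q\big)+O(m^{-1/2}).\tag{1}$$

*Proof.* See Appendix A. □

Informally, suppose $\bar q$ rises from 0 to 1 as $\theta$ crosses a window of width $\ell$. Wrong choices cost about $\ell$, and curvature costs about $\kappa_0/(m\ell^2)$. The two balance at $\ell=(\kappa_0/m)^{1/3}$.

To state the exact result, let $\mathrm{Ai}$ be the Airy function and $a=-2.338\ldots$ its largest zero. Put

$$c_*=\frac{-\mathrm{Ai}'(0)}{\int_a^\infty\mathrm{Ai}(x)\,dx}\approx0.203.$$

Define $F=0$ on $(-\infty,a]$, and on $[a,\infty)$ let $F$ solve

$$F''(x)=xF(x)-x_++c_*,\qquad F(a)=F'(a)=0.\tag{2}$$

Appendix B shows that $F$ is a distribution function. The *Airy rule* is

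$$q(\mathcal D)=F\Big(\theta(\hat P)\,\big(m/\kappa(\hat P)\big)^{1/3}\Big),\tag{3}$$

with the estimands labeled so that $\kappa(\hat P)>0$. It requires only their first two derivatives at $\hat P$.

**Theorem 1.** *Let $P_0$ be an asymmetric tie.*

*(a) For every neighborhood $U$ of $P_0$ among positive distributions, and every sequence of rules $q_m$,*

$$\liminf_{m\to\infty}\ m^{1/3}\sup_{P\in U}\mathrm{Reg}_m(q_m,P)\ \ge\ c_*\kappa_0^{1/3}.$$

*(b) If the tie is regular and the rules are monotone, the same bound holds with the supremum restricted to $U\cap\mathcal M(\mathcal G)$.*

*(c) For every $\varepsilon>0$ there is a neighborhood $U$ of $P_0$ on which the Airy rule satisfies*

$$\limsup_{m\to\infty}\ m^{1/3}\sup_{P\in U}\mathrm{Reg}_m(q,P)\ \le\ c_*\kappa_0^{1/3}+\varepsilon.$$

*This also holds for the monotone rule obtained by replacing $\kappa(\hat P)$ with $\kappa_0$ in (3).*

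*Proof.* See Appendix B. □

The lower bound averages (1) over a prior on $\theta$ with density approximately proportional to $\mathrm{Ai}(\theta/\ell)$ for $\theta\ge a\ell$. Under this prior, the cost of curvature offsets all that a rule gains by tracking the gap. To leading order, no rule does better on average than always reporting $B$.

Reducing a second-order minimax problem to a differential inequality follows Levit [1980] and Bickel [1981]. Airy functions also arise in the different problem of minimizing Fisher information under an absolute moment constraint [Ernst, 2017].

## 4 SELECTING BY ESTIMATED VARIANCE

**Plug-in and bootstrap rules.** The *plug-in rule* reports $A$ when $\theta(\hat P)\ge0$. For back-door and front-door expressions, this is the Fisher information method of Raichev et al. [2026].

Their *paired bootstrap rule* draws $r$ resamples of size $m$ from $\hat P$ and evaluates both estimands on each. It reports $A$ when the sample variance of the $r$ values for $A$ is at most that for $B$.

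**Theorem 2.** *Let $P_0$ be a regular tie and $U$ a sufficiently small neighborhood of it.*

*(a) The plug-in rule satisfies*

$$\liminf_{m\to\infty}\ \sup_{P\in U\cap\mathcal M(\mathcal G)}\mathrm{Reg}_m(q,P)\ \ge\ \frac{\kappa_0}{\tau^2(P_0)\sqrt{2\pi e}}.$$

*(b) Let $\rho=r^{-1/2}+\min(r/m,1)$. There are $c,C,m_0>0$ such that, for all $m\ge m_0$ and all $r\ge3$, the bootstrap rule satisfies*

$$c\rho\ \le\sup_{P\in U\cap\mathcal M(\mathcal G)}\mathrm{Reg}_m(q,P)\ \le\ \sup_{P\in U}\mathrm{Reg}_m(q,P)\ \le\ C\rho.$$

*In particular, it attains the rate $m^{-1/3}$ if and only if $r=\Theta(m^{2/3})$.*

*Proof.* See Appendix C. □

Part (a) is a post-selection effect of the familiar kind and serves as a baseline. Part (b) shows that Monte Carlo noise helps the bootstrap by flattening its selection probability. Whenever $r\to\infty$ with $r=o(m)$, its worst-case regret vanishes, while that of the plug-in rule does not. Using far more than $m^{2/3}$ resamples makes it worse.

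**Calibrated rule.** By Theorem 1, a faster rate requires both using the causal model and leaving the class of monotone rules. Under the model, $\psi_A(\hat P)-\psi_B(\hat P)$ estimates zero. It can therefore serve as a control variate for the estimated gap, as in efficient estimation under moment restrictions [Brown and Newey, 1998]. Define

$$\tilde\theta=\theta-\beta\,(\psi_A-\psi_B),\qquad\beta=\frac{\langle\dot\theta,\varphi_A-\varphi_B\rangle}{\langle\varphi_A-\varphi_B,\varphi_A-\varphi_B\rangle}.$$

The *calibrated rule* reports $A$ when $\tilde\theta(\hat P)\ge0$.

**Theorem 3.** *Let $P_0\in\mathcal M(\mathcal G)$ be an asymmetric tie. On a sufficiently small neighborhood $U$, the calibrated rule satisfies*

$$\sup_{P\in U\cap\mathcal M(\mathcal G)}\mathrm{Reg}_m(q,P)=O(m^{-1/2}\log^2m).$$

*Proof.* See Appendix C. □

## 5 FRONT-DOOR EXAMPLES

Regular ties arise whenever one front-door set precedes the other along some causal path, in the following sense.

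**Proposition 1.** *Let $\boldsymbol A$ and $\boldsymbol B$ be front-door sets for $(X,Y)$ in $\mathcal G$. Suppose some directed path from $X$ to $Y$ meets $\boldsymbol A\cup\boldsymbol B$ first in $\boldsymbol A\setminus\boldsymbol B$ and last in $\boldsymbol B\setminus\boldsymbol A$. Then the two front-door estimands for $P(Y=1\mid do(X=1))$ have a regular tie with all observed variables binary.*

*Proof.* See Appendix D. □

For example, take $X\to V_1\to V_2\to Y$ with $X\leftrightarrow Y$, and let $\boldsymbol A=\{V_1\}$ and $\boldsymbol B=\{V_2\}$. Let $(X,V_1)$ be independent of $(V_2,Y)$, with

$$\begin{aligned}&P(X{=}1)=p,&&P(V_1{=}1\mid X{=}1)=\tfrac78,&&P(V_1{=}1\mid X{=}0)=b,\\&P(V_2{=}1)=\tfrac14,&&P(Y{=}1\mid V_2{=}1)=\tfrac78,&&P(Y{=}1\mid V_2{=}0)=\tfrac38.\end{aligned}\tag{4}$$

At $p=1/3$ and $b=1/2$, both variances equal $11/32$ and $\kappa=(3/128)^2$. The independence only simplifies the calculation, since $\kappa$ remains nonzero at nearby ties.

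Every $p\in(0,1)\setminus\{1/4,1/2\}$ gives a regular tie for a suitable $b$. As treatment becomes rare, the constant $c_*|\kappa|^{1/3}$, relative to the common variance, grows like $p^{-1/3}$.

## 6 CONCLUSION

The probability of picking the better estimand does not by itself determine the accuracy of the reported estimate. Near a regular tie, the best monotone use of the two variance estimates has regret asymptotic to $c_*(|\kappa|/m)^{1/3}$. A bootstrap with about $m^{2/3}$ resamples achieves this order. Calibration achieves a smaller order when the diagram is correct.

These results are local and asymptotic. The window $(|\kappa|/m)^{1/3}$ exceeds the sampling noise $\tau/\sqrt m$ of the estimated gap only when $m>\tau^6/\kappa^2$, which can be very large. The results therefore do not rank the methods at the sample sizes used by Raichev et al. [2026]. We have not shown that the calibrated rule is optimal inside the model, and the constant at a tie among three or more estimands remains open.

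# Appendix

The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line. They never depend on $m$, $r$, the rule, or the choice of $P$ in the stated set. We write $\Phi$ for the standard normal distribution function.

## A EXPANSIONS OF THE REGRET

Put $G=\sqrt m(\hat P-P)$ and

$$Z_k=\sum_vG(v)\varphi_k(v)=m^{-1/2}\sum_{i=1}^m\varphi_k(\boldsymbol V^{(i)}).$$

Since $\psi_k$ is smooth near $P$ and bounded everywhere, every $\hat P$ satisfies

$$\big|\sqrt m\,(\psi_k(\hat P)-\psi_k(P))-Z_k\big|\le C|G|^2/\sqrt m.\tag{5}$$

Each moment of $G$ is bounded uniformly in $m$. Also $\mathbb EZ_B^2=\sigma_B^2$ and $\sigma_B^2-\min(\sigma_A^2,\sigma_B^2)=\theta_+$. Hence

$$\mathrm{Reg}_m(q,P)=\theta_++\mathbb E\big[q\,(Z_A^2-Z_B^2)\big]+O(m^{-1/2}).\tag{6}$$

**Proof of Lemma 1.** The likelihood ratio of the sample under $(1+t\varphi_k)P$ is $\prod_i(1+t\varphi_k(\boldsymbol V^{(i)}))$. Its second derivative at zero is $mZ_k^2-\sum_i\varphi_k^2(\boldsymbol V^{(i)})$. The average $m^{-1}\sum_i\varphi_k^2(\boldsymbol V^{(i)})$ differs from $\sigma_k^2$ by $O(m^{-1/2})$ in $L^1$. Therefore

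$$\mathbb E[qZ_k^2]=\sigma_k^2\,\bar q+m^{-1}\partial_k^2\bar q+O(m^{-1/2}).$$

Substituting in (6) gives (1). □

Differentiating the likelihood ratio once, in any direction, also shows that the first derivatives of $\bar q$ are $O(\sqrt m)$.

For rules built from a smooth statistic, we need a more explicit expansion. We use the following multinomial case of the theorem of Komlós et al. [1975]. The vector $G$ can be coupled with a centered Gaussian vector $G'$ of the same covariance so that

$$\Pr\big(|G-G'|>(C\log m+x)/\sqrt m\big)\le Ce^{-x/C}\qquad\text{for all }x>0.\tag{7}$$

**Lemma 2.** *Let $g=(g_1,\dots,g_d)$ be smooth near a positive $P_0$, and suppose the covariance matrix $\Sigma(P)$ of $\dot g$ is nonsingular at $P_0$. Let $h:\mathbb R^d\to[0,1]$ be measurable and nondecreasing in each coordinate. Suppose $q=h(g(\hat P))$ whenever $\hat P$ lies in a fixed neighborhood of $P_0$. Put*

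$$\bar h_P(z)=\mathbb E\,h(z+N/\sqrt m),\qquad N\sim\mathcal N(0,\Sigma(P)),$$

$$c_{ij}=\langle\dot g_i,\varphi_A\rangle\langle\dot g_j,\varphi_A\rangle-\langle\dot g_i,\varphi_B\rangle\langle\dot g_j,\varphi_B\rangle.$$

*Then, uniformly in $h$ and in $P$ near $P_0$,*

$$\mathrm{Reg}_m(q,P)=\theta_+-\theta\,\bar h_P(g(P))+\frac1m\sum_{i,j}c_{ij}\,\partial_{ij}\bar h_P(g(P))+O\Big(\frac{\log^2m}{\sqrt m}\Big).$$

*Proof.* Let $N=\sum_vG'(v)\dot g(v)$ and $Z_k'=\sum_vG'(v)\varphi_k(v)$. Write $z=g(P)$.

By (7), outside an event of probability $O(m^{-2})$ we have $|G-G'|\le C\log m/\sqrt m$ and $|G'|\le C\sqrt{\log m}$. By Cauchy–Schwarz, the exceptional event contributes $O(1/m)$ to the expectations below.

Outside that event, Taylor's theorem places each coordinate of $\sqrt m(g(\hat P)-z)$ within $\eta=C\log m/\sqrt m$ of the corresponding coordinate of $N$. Monotonicity then gives

$$\Big|q-h\Big(z+\frac N{\sqrt m}\Big)\Big|\le h\Big(z+\frac{N+\eta\mathbf 1}{\sqrt m}\Big)-h\Big(z+\frac{N-\eta\mathbf 1}{\sqrt m}\Big).$$

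The right side is nonnegative. Its expectation is at most the total variation distance between the laws of $N+\eta\mathbf 1$ and $N-\eta\mathbf 1$, which is $O(\eta)$.

Outside the exceptional event we also have $Z_k'^2\le C\log m$ and $|Z_k^2-Z_k'^2|\le C\eta\sqrt{\log m}$. Thus

$$\mathbb E[qZ_k^2]=\mathbb E\big[h(z+N/\sqrt m)Z_k'^2\big]+O(\eta\log m).$$

Let $\alpha=\mathrm{Cov}(N,Z_k')$, so that $\alpha_i=\langle\dot g_i,\varphi_k\rangle$. Exponential tilting of a Gaussian vector gives

$$\mathbb E\Big[h(z+N/\sqrt m)\,e^{tZ_k'-t^2\sigma_k^2/2}\Big]=\bar h_P(z+t\alpha/\sqrt m).$$

Differentiating twice at $t=0$ yields

$$\mathbb E\big[h(z+N/\sqrt m)Z_k'^2\big]=\sigma_k^2\,\bar h_P(z)+\frac1m\sum_{i,j}\alpha_i\alpha_j\,\partial_{ij}\bar h_P(z).$$

Substitute in (6). □

## B PROOF OF THEOREM 1

We use standard facts about the Airy function [Abramowitz and Stegun, 1964, §10.4]. It satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, it is positive on $(a,\infty)$, and $\mathrm{Ai}'(a)>0$. Both $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than exponentially at $+\infty$. Since $\int_0^\infty x\,\mathrm{Ai}(x)\,dx=-\mathrm{Ai}'(0)$, the definition of $c_*$ says that

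$$\int_a^\infty(c_*-x_+)\,\mathrm{Ai}(x)\,dx=0.\tag{8}$$

**Lemma 3.** *Let $c_{ij}$ be smooth functions on a neighborhood $W$ of $0\in\mathbb R^d$, with $c_{11}(0)=\kappa_0>0$. For any $C^2$ functions $f_m:W\to[0,1]$, put*

$$E_m(u)=(u_1)_+-u_1f_m(u)+\frac1m\sum_{i,j}c_{ij}(u)\,\partial_{ij}f_m(u).$$

*Then $\liminf_m m^{1/3}\sup_WE_m\ge c_*\kappa_0^{1/3}$.*

*Proof.* Set $\ell=(\kappa_0/m)^{1/3}$ and write $u=(u_1,u')$. Fix a smooth, compactly supported, nonzero function $\pi\ge0$ on $\mathbb R$. Fix also a smooth probability density $\gamma$ supported in $\{|u'|\le\eta\}$. For small $\eta$ and large $m$, the weight

$$\Pi(u)=\ell^{-1}\pi(u_1/\ell)\,\gamma(u')$$

has compact support in $W$. Integrating by parts twice,

$$\frac1m\int\Pi\sum_{i,j}c_{ij}\,\partial_{ij}f_m=\frac1m\int f_m\sum_{i,j}\partial_{ij}(c_{ij}\Pi).$$

Since $0\le f_m\le1$, the terms with at most one derivative on $\pi$ total $O(1/(m\ell))=o(\ell)$. The term with two derivatives on $\pi$ carries the factor

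$$\frac{c_{11}(u)}{m\ell^2}=\ell\,\big(1+O(\eta)+o(1)\big).$$

Let $\tilde f_m(x)=\int f_m(\ell x,u')\gamma(u')\,du'$, which lies in $[0,1]$. We obtain

$$\frac1\ell\int E_m\Pi=\int x_+\pi\,dx+\int\tilde f_m\,(\pi''-x\pi)\,dx+O(\eta)+o(1).$$

The constant in $O(\eta)$ depends on $\pi$ but not on $\gamma$. Now let $m\to\infty$ and then $\eta\to0$. With $y_-=\max(-y,0)$,

$$\liminf_m\frac{\sup_WE_m}{\ell}\ \ge\ \frac{\int x_+\pi-\int(\pi''-x\pi)_-}{\int\pi}.\tag{9}$$

It remains to choose $\pi$. The function $\pi_0=\mathrm{Ai}\cdot\mathbf 1_{[a,\infty)}$ satisfies, in the sense of distributions,

$$\pi_0''-x\pi_0=\mathrm{Ai}'(a)\,\delta_a\ge0.$$

Let $\pi_\varepsilon=\pi_0*K$, where $K$ is a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Then

$$\pi_\varepsilon''-x\pi_\varepsilon=\mathrm{Ai}'(a)K(x-a)+\big[(x\pi_0)*K-x(\pi_0*K)\big].$$

The first term is nonnegative. The bracket has $L^1$ norm at most $\varepsilon\int\pi_0$.

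By the decay of $\mathrm{Ai}$ and $\mathrm{Ai}'$, a smooth cutoff far to the right changes the integrals in (9) arbitrarily little. So (9) holds for $\pi_\varepsilon$. As $\varepsilon\to0$, its right side tends to $\int x_+\pi_0/\int\pi_0$, which is $c_*$ by (8). □

**Lemma 4.** *The function $F$ is a continuously differentiable distribution function. Its second derivative exists except at $a$ and is bounded. For $x\ne a$,*

$$x_+-xF(x)+F''(x)\le c_*.\tag{10}$$

*Proof.* The left side of (10) is $0$ for $x<a$ and $c_*$ for $x>a$. Differentiability follows from (2).

*Nonnegativity.* Let $H=F'\mathrm{Ai}-F\mathrm{Ai}'$. By (2),

$$H(x)=\int_a^x(c_*-y_+)\,\mathrm{Ai}(y)\,dy.$$

This increases until $x=c_*$ and then decreases to zero, by (8). Hence $(F/\mathrm{Ai})'=H/\mathrm{Ai}^2\ge0$ on $(a,\infty)$. Since $F/\mathrm{Ai}\to0$ as $x\downarrow a$, we get $F\ge0$.

*The interval $[a,0]$.* Here $F''=c_*+xF\le c_*$, so $F(x)\le c_*(x-a)^2/2<1$. In turn,

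$$F''(x)\ge c_*\big(1-|x|(x-a)^2/2\big)\ge c_*\big(1-2|a|^3/27\big)>0.$$

Thus $F'\ge0$ on this interval.

*The bound $F\le1$.* For $x\ge0$, equation (8) gives $H(x)=\int_x^\infty(y-c_*)\mathrm{Ai}(y)\,dy\le-\mathrm{Ai}'(x)$. Therefore

$$\big((F-1)/\mathrm{Ai}\big)'=(H+\mathrm{Ai}')/\mathrm{Ai}^2\le0.$$

Since $F(0)<1$, we have $F\le1$ on $[0,\infty)$.

*Monotonicity and the tail.* We use a comparison principle. Suppose $D''\ge xD$ on $[x_0,\infty)$, where $x_0\ge0$ and $D(x_0)\le0$. If $D$ is positive somewhere, then $D$ and $D'$ are both positive at some point. From that point on, $D$ is convex and increasing. So either $D\le0$ throughout or $D\to+\infty$.

Apply this first to $D=-F'$ with $x_0=0$. Here $D''=xD+1-F\ge xD$. Since $F$ is bounded, $D$ cannot tend to $+\infty$, and so $F'\ge0$.

Next apply it to the bounded function $D=1-F-2/x$ with $x_0=2$. Here $D''=xD+2-c_*-4/x^3\ge xD$. Thus $1-F\le2/x$ for $x\ge2$. It follows that $F\to1$, and that $F''=c_*-x(1-F)$ is bounded on $[0,\infty)$. □

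**Proof of (a).** Since $\kappa_0\ne0$, the differential of $\theta$ at $P_0$ is nonzero. Choose smooth local coordinates $u$ on the probability simplex, centered at $P_0$, with $u_1=\theta$. Put $f_m(u)=\bar q_m(P_u)$.

Apply the chain rule to (1). The terms containing first derivatives of $f_m$ contribute $O(\sqrt m/m)$. Hence

$$\mathrm{Reg}_m(q_m,P_u)=E_m(u)+O(m^{-1/2}),$$

where $c_{ij}$ is given by the formula in Lemma 2 with $g=u$. In particular, $c_{11}=\kappa$. Lemma 3 gives the claim.

**Proof of (b).** Take $g=(-\sigma_A^2,\sigma_B^2)$. The Jacobian condition makes $\dot g_1$ and $\dot g_2$ linearly independent at $P_0$, so Lemma 2 applies to every monotone rule. It also lets us index the two-parameter family in $\mathcal M(\mathcal G)$ locally as $P_z$, with $g(P_z)=z$.

Put $J(y,z)=\bar h_{P_z}(y)$ and $f_m(z)=J(z,z)\in[0,1]$. The function $J$ is the integral of $h$ against the normal density with mean $y$ and covariance $\Sigma(P_z)/m$. Differentiating this density shows that each derivative in $y$ costs a factor $O(\sqrt m)$, and each derivative in $z$ costs $O(1)$. Therefore

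$$\partial_{ij}f_m(z)=\partial_{y_i}\partial_{y_j}J(z,z)+O(\sqrt m).$$

Now use the affine coordinates $u=(z_1+z_2,\ z_2-\sigma_B^2(P_0))$, for which $u_1=\theta$. Lemma 2 gives

$$\mathrm{Reg}_m(q_m,P_z)=E_m(u)+O(m^{-1/2}\log^2m).$$

In these coordinates the coefficient $c_{11}$ is $\kappa$, because $\dot g_1+\dot g_2=\dot\theta$. Apply Lemma 3 with $d=2$.

**Proof of (c).** Let $\lambda$ be either $\kappa^{1/3}$ or the constant $\kappa_0^{1/3}$. Apply Lemma 2 with $g=\theta/\lambda$ and $h(z)=F(m^{1/3}z)$. At $P_0$ we have $\dot g=\dot\theta/\lambda$, so $\kappa_g=\lambda=\kappa_0^{1/3}$ there.

Let $x=m^{1/3}g(P)$, and let $\zeta$ be a centered normal variable with standard deviation $\tau_gm^{-1/6}$. Uniformly near $P_0$,

$$m^{1/3}\mathrm{Reg}_m(q,P)=\mathbb E\Big[\lambda\big(x_+-xF(x+\zeta)\big)+\kappa_gF''(x+\zeta)\Big]+o(1).$$

Because $0\le F\le1$,

$$x_+-xF(x+\zeta)\le(x+\zeta)_+-(x+\zeta)F(x+\zeta)+2|\zeta|.$$

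Inequality (10) now gives

$$m^{1/3}\mathrm{Reg}_m(q,P)\le c_*\lambda(P)+|\kappa_g(P)-\lambda(P)|\sup|F''|+o(1).$$

Continuity at $P_0$ completes the proof. □

## C PROOFS OF THEOREMS 2 AND 3

We use the factorization

$$\kappa_g=\langle\dot g,\varphi_A-\varphi_B\rangle\,\langle\dot g,\varphi_A+\varphi_B\rangle.\tag{11}$$

At an asymmetric tie, $\varphi_A$ and $\varphi_B$ have equal norms, and (11) excludes $\varphi_A=\pm\varphi_B$. Their covariance matrix $\Gamma$ is therefore nonsingular near $P_0$.

For a rule $q=\mathbf 1\{g(\hat P)\ge0\}$ with scalar $g$, we have $\bar h_P(z)=\Phi(\sqrt m\,z/\tau_g)$. At any $P$ near $P_0$ where $g(P)=\theta(P)$, Lemma 2 gives

$$\mathrm{Reg}_m(q,P)=|\theta|\,\Phi(-|x|)-\frac{\kappa_g}{\tau_g^2}\,x\,\Phi'(x)+O\Big(\frac{\log^2m}{\sqrt m}\Big),\qquad x=\frac{\sqrt m\,\theta}{\tau_g}.\tag{12}$$

The first term is $O(m^{-1/2})$.

**Proof of Theorem 2(a).** Take $g=\theta$. By regularity, there are $P_m\to P_0$ in $\mathcal M(\mathcal G)$ with $\theta(P_m)=-\tau(P_0)/\sqrt m$. Along this sequence, (12) tends to $\kappa_0\Phi'(1)/\tau^2(P_0)$. □

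**Proof of Theorem 2(b).** We first compare the bootstrap with a rule based on Student's $t$ distribution, and then analyze that rule.

*Step 1: Gaussian replicates.* Condition on $\hat P=Q$ near $P_0$. Let $Q_j^*$ be the empirical distribution of resample $j$, and put

$$\xi_j=\sqrt m\,\big(\psi_k(Q_j^*)-\psi_k(Q)\big)_{k=A,B},\qquad j=1,\dots,r.$$

Let $\Delta$ be the sample variance of the $B$ coordinates minus that of the $A$ coordinates. The bootstrap reports $A$ when $\Delta\ge0$.

Expand $\psi_k$ to second order with a cubic remainder. The third and fourth central moments of multinomial frequencies are $O(m^{-2})$, so

$$\mathbb E\Delta=\theta(Q)+O(1/m).$$

By (5) and (7), we can couple the $\xi_j$, independently over $j$, with vectors $\xi_j'\sim\mathcal N(0,\Gamma(Q))$ satisfying $\|\xi_j-\xi_j'\|_8\le C\log m/\sqrt m$. Define $\Delta'$ from the $\xi_j'$ in the same way. Then $\mathbb E\Delta'=\theta(Q)$.

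The difference $\Delta-\Delta'$ is a U-statistic of degree two whose kernel has $L^4$ norm $O(\log m/\sqrt m)$. Such a statistic is an average of means of $\lfloor r/2\rfloor$ independent kernel values [Hoeffding, 1963]. Its centered $L^4$ norm is therefore $O(\log m/\sqrt{mr})$. Markov's inequality gives

$$\Pr\big(|\Delta-\Delta'|>C/m+m^{-3/8}r^{-1/2}\big)\le Cm^{-1/2}\log^4m.\tag{13}$$

*Step 2: the selection probability.* Put $\nu=r-1\ge2$. Let $\lambda_1>0$ and $-\lambda_2<0$ be the eigenvalues of $\Gamma^{1/2}\mathrm{diag}(-1,1)\Gamma^{1/2}$. Then $\lambda_1-\lambda_2=\theta$ and $\lambda_1\lambda_2=\det\Gamma$. Moreover,

$$\Delta'\overset d=(\lambda_1W_1-\lambda_2W_2)/\nu,$$

where $W_1,W_2$ are independent $\chi^2_\nu$ variables. In particular, $\Delta'$ has a density bounded by $C\sqrt r$.

The variable $\frac{\sqrt\nu}2\big(\sqrt{W_2/W_1}-\sqrt{W_1/W_2}\big)$ has Student's distribution with $\nu$ degrees of freedom [Cacoullos, 1965]. Writing $T_\nu$ for its distribution function, we get

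$$\Pr(\Delta'\ge0)=T_\nu\big(\sqrt\nu\,g(Q)\big),\qquad g=\frac{\theta}{2\sqrt{\det\Gamma}}.$$

By (13) and the density bound,

$$\big|\Pr(\Delta\ge0)-T_\nu(\sqrt\nu\,g(Q))\big|\le C\big(m^{-3/8}+\sqrt r/m\big).\tag{14}$$

*Step 3: $r\le m^{5/4}$.* In this range the right side of (14) is $O(m^{-3/8})$. For $P\in U$, the probability that $\hat P$ leaves a slightly larger neighborhood is exponentially small. So replacing the bootstrap by the rule $T_\nu(\sqrt\nu\,g(\hat P))$ changes the regret by $O(m^{-3/8})$.

At $P_0$, $\dot g$ is a positive multiple of $\dot\theta$. On a small $U$, the functions $\kappa_g$, $\tau_g$ and $\det\Gamma$ are therefore bounded above and below by positive constants.

Apply Lemma 2 with $h(z)=T_\nu(\sqrt\nu z)$. Student's distribution is a normal scale mixture, so

$$\bar h_P(z)=\mathbb E\,\Phi(z/S),\qquad S^2=1/W_1+\tau_g^2/m.$$

Consequently,

$$\mathrm{Reg}_m(q,P)=|\theta|\,\mathbb E\,\Phi(-|g|/S)-\frac{\kappa_g}m\,\mathbb E\big[gS^{-3}\Phi'(g/S)\big]+O(m^{-3/8}).\tag{15}$$

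Put $s=(1/\nu+1/m)^{1/2}$. Uniformly in $\nu\ge2$,

$$\mathbb ES\le Cs,\qquad\mathbb ES^{-2}\le\min(\nu,m/\tau_g^2)\le Cs^{-2},\qquad\Pr(s/C\le S\le Cs)\ge\tfrac12.$$

The functions $x\Phi(-x)$ and $x\Phi'(x)$ are bounded for $x\ge0$. Hence the first two terms of (15) total at most $C(s+1/(ms^2))$ throughout $U$.

For the lower bound, regularity provides a fixed $\varepsilon>0$ such that $g$ takes every value in $[-\varepsilon,0]$ on $U\cap\mathcal M(\mathcal G)$. Since $s\le1$, we may choose $P$ there with $g(P)=-\varepsilon s$. Both terms of (15) are then positive. Restricting the expectations to $s/C\le S\le Cs$ shows that they total at least $c(s+1/(ms^2))$.

Finally, $s+1/(ms^2)$ has the same order as $\rho$, and $\rho\ge m^{-1/3}$. The remainder in (15) is thus negligible for large $m$.

*Step 4: $r>m^{5/4}$.* Now $1\le\rho\le2$. The upper bound holds because the regret is bounded uniformly over all rules.

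Conditionally on $\hat P$ near $P_0$, we have $\mathrm{Var}\,\Delta\le C/r$. If $|\theta(\hat P)|\ge m^{-9/16}$, Chebyshev's inequality shows that the bootstrap disagrees with the plug-in rule with probability $O(m^{-1/8})$. By the coupling in Lemma 2, the event $|\theta(\hat P)|<m^{-9/16}$ has probability $o(1)$, uniformly on $U$.

By (6) and Cauchy–Schwarz, the two rules' regrets differ by $o(1)$, uniformly in $P$ and $r$. The lower bound follows from part (a). □

**Proof of Theorem 3.** Take $g=\tilde\theta$, which is smooth near $P_0$. On $\mathcal M(\mathcal G)$ we have $\psi_A=\psi_B$. Hence $g=\theta$ there, and the product rule gives

$$\dot g=\dot\theta-\beta(\varphi_A-\varphi_B).$$

This is orthogonal to $\varphi_A-\varphi_B$, so $\kappa_g=0$ by (11).

At $P_0$, the functions $\varphi_A-\varphi_B$ and $\varphi_A+\varphi_B$ are orthogonal. Thus $\langle\dot g,\varphi_A+\varphi_B\rangle=\langle\dot\theta,\varphi_A+\varphi_B\rangle$, which is nonzero by (11). So $\tau_g(P_0)>0$, and (12) gives the result. □

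## D PROOF OF PROPOSITION 1

**The front-door variance.** Let $X$ and $Y$ be binary. For a front-door set $\boldsymbol Z$, put

$$p=P(X{=}1),\qquad\omega=\frac{1-p}p,\qquad w(z)=\frac{P(z\mid X{=}1)}{P(z\mid X{=}0)},$$

$$\mu(z)=\mathbb E[Y\mid X{=}0,z],\qquad\bar\mu=\mathbb E[\mu(\boldsymbol Z)\mid X{=}1].$$

The front-door expression is $\psi=\mathbb E[XY]+(1-p)\bar\mu$. Differentiating it gives the influence function of Fulcher et al. [2020],

$$\varphi=X\big[Y+\omega(\mu(\boldsymbol Z)-\bar\mu)\big]+(1-X)\big[\bar\mu+w(\boldsymbol Z)(Y-\mu(\boldsymbol Z))\big]-\psi.\tag{16}$$

Conditioning on $X$, at every positive distribution we have

$$\sigma^2=(1-p)\,\mathbb E\big[w^2\mu(1-\mu)\mid X{=}0\big]+p\,\mathrm{Var}\big(Y+\omega\mu\mid X{=}1\big)+p(1-p)\big(\mathbb E[Y\mid X{=}1]-\bar\mu\big)^2.\tag{17}$$

**A tie on four variables.** Under (4), $\mathbb EY=1/2$. Let

$$M=\mathbb E[Y\mid V_2]-\tfrac12,\qquad R=Y-\tfrac12-M.$$

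Then $\mathbb EM^2=3/64$ and $\mathbb EM^3=3/256$. Equations (16) and (17) become

$$\varphi_A=(Y-\tfrac12)\big(X+(1-X)w(V_1)\big),\qquad\varphi_B=R+XM/p,$$

$$\sigma_A^2=\frac14+\frac{1-p}4\cdot\frac{(7/8-b)^2}{b(1-b)},\qquad\sigma_B^2=\frac14+\omega\,\mathbb EM^2.$$

On $0<b<7/8$, the last fraction in $\sigma_A^2$ decreases from $\infty$ to $0$ with nonzero derivative. So each $p$ gives exactly one tie in this range. For $p=1/3$, it is at $b=1/2$.

Varying $b$ changes only $\sigma_A^2$. Rescaling $M$, with $\mathbb EY$ held at $1/2$, changes only $\sigma_B^2$. These two parameters give a nonsingular Jacobian.

**Computing $\kappa$.** Perturb the distribution to $(1+ts)P_0$, with $s=\varphi_A$ or $s=\varphi_B$. In both cases $\mathbb E[s\mid X,V_1]=0$, so the law of $(X,V_1)$ is unchanged. For both estimands, the last term of (17) is $O(t^2)$.

For $\boldsymbol Z=\{V_1\}$, every conditional mean of $Y$ given $(X,V_1)$ is $1/2+O(t)$. Thus $\mu(1-\mu)$ and $\mathrm{Var}(Y\mid X{=}1)$ are $1/4+O(t^2)$. Also $\mathrm{Cov}(Y,\mu\mid X{=}1)$ and $\mathrm{Var}(\mu\mid X{=}1)$ are $O(t^2)$. Hence $\sigma_A^2$ has derivative zero in both directions.

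For $\boldsymbol Z=\{V_2\}$, put

$$f_x=\mathbb E[s\mid X{=}x,V_2],\qquad e_x=\mathbb E[Rs\mid X{=}x,V_2].$$

Then $P(v_2\mid x)$ has logarithmic derivative $f_x$, and $\mu$ has derivative $e_0$. At $t=0$ we have $\mu(1-\mu)=1/4-M^2$ and $\mathbb Ef_x=0$. The first term of (17) therefore has derivative

$$(1-p)\,\mathbb E\big[-M^2(2f_1-f_0)-2Me_0\big].$$

Using $(Y-\frac12+\omega M)^2=\frac14+(2\omega+\omega^2)M^2+2\omega MR$ and $p\omega=1-p$, the second term has derivative

$$(1-p)\,\mathbb E\big[(2+\omega)M^2f_1+2Me_1+2(1+\omega)Me_0\big].$$

Adding the two gives

$$\langle\dot\theta,s\rangle=(1-p)\,\mathbb E\big[M^2(\omega f_1+f_0)+2M(e_1+\omega e_0)\big].$$

For both choices of $s$, we have $e_0=e_1=1/4-M^2$. For $s=\varphi_A$, we have $f_0=f_1=M$. For $s=\varphi_B$, we have $f_0=0$ and $f_1=(1+\omega)M$. Since $(1-p)(1+\omega)=\omega$,

$$\langle\dot\theta,\varphi_A\rangle=-\omega\,\mathbb EM^3,\qquad\langle\dot\theta,\varphi_B\rangle=\omega(\omega-2)\,\mathbb EM^3.$$

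Therefore

$$\kappa=\omega^2(\omega-1)(3-\omega)\,(3/256)^2.$$

This is nonzero unless $p\in\{1/4,1/2\}$, and it equals $(3/128)^2$ at $p=1/3$. As $p\to0$, $|\kappa|^{1/3}$ has order $p^{-4/3}$ and the common variance has order $p^{-1}$. This verifies the claims in Section 5.

**General diagrams.** Let $V_1$ and $V_2$ be the first and last vertices of $\boldsymbol A\cup\boldsymbol B$ on the given path. The interiors of the segments from $X$ to $V_1$ and from $V_2$ to $Y$ contain no vertex of $\boldsymbol A\cup\boldsymbol B$.

Generate $X$ and $V_2$ independently, as in (4). Along each of the two segments, let every interior vertex copy its predecessor with a small positive flip probability. Choose the last conditional table of each segment so that the composite channel is the one in (4). For small flip probabilities this table has entries in $(0,1)$, and it depends smoothly on the two parameters used above.

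Make all remaining vertices independent fair coins. The resulting distributions are positive and lie in $\mathcal M(\mathcal G)$.

The members of $\boldsymbol A\cup\boldsymbol B$ other than $V_1,V_2$ are jointly independent of $(X,V_1,V_2,Y)$, so they drop out of (16) and (17). This remains true under both perturbations, since $\varphi_A$ and $\varphi_B$ depend only on those four variables. The variances, their Jacobian and $\kappa$ are therefore the same as in the four-variable example, and the tie is regular. □
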